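# Optimal Binary Decoding Through Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a binary autoencoder stores only the pairwise correlations between its codes and its data, the worst-case optimal decoder is one layer of logistic neurons (Balsubramani, 2016). We ask whether a deep network is optimal in the same sense when the correlations pass through hidden bits that the decoder never sees. If the hidden bits form a separate tree below each output, it is: the minimax decoder is a feedforward network with hard-tanh hidden neurons, and all its weights solve one convex program. On every other graph the minimax decoder can fail to be feedforward, whatever activation functions are allowed. With two fully connected hidden layers, it is NP-hard to decode better than a coin flip, even when the correlations determine the data exactly. The Boolean functions determined by polynomially many such correlations are precisely those in $\mathsf{P^{NP}/poly}$, and further layers add none.

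## 1 Introduction

Suppose that $n$ vectors of $V$ bits are compressed into codes of dimension $H$. Besides the codes, the decoder is told only the average product of each code coordinate with each data bit. Balsubramani (2016) showed that the decoder with the smallest worst-case cross-entropy is then a layer of logistic neurons. No model is assumed, and the weights are the Lagrange multipliers of the stored correlations.

That paper suggests stacking such layers, and leaves a deep version of its minimax characterization open. A stack decodes each layer as though the previous one were known. An actual decoder receives only the codes, so in a worst-case analysis the intermediate bits belong to the adversary. This raises a question that appears not to have been asked: *when the hidden bits are adversarial too, is the best decoder a neural network at all?*

The stack is not the answer. Take a uniform code bit $e$, a hidden bit $z$ and a data bit $x$, with zero means and $\mathbb E[ez]=\mathbb E[zx]=\frac12$. Two stacked logistic neurons predict that $x$ leans toward $e$. But the events $z\ne e$ and $x\ne z$ each have probability $\frac14$ and may be disjoint. Then $x$ is independent of $e$, and the stack does worse than a coin flip.

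We answer the question for an arbitrary graph of stored correlations.

- **On trees, the optimal decoder is a deep network.** The game dictates the hidden activation, which is the hard tanh for every reconstruction loss (Theorem 2, Proposition 7). The best guarantee an encoder can secure equals that network's optimal training loss (Proposition 4).
- **This happens only on trees.** One cycle, or one path joining two outputs, produces optimal decoders that no feedforward network on the same units computes (Theorem 3).
- **Fully connected layers give a much more powerful decoder.** With one output, zero, one, and at least two hidden layers decode exactly the threshold functions, the signs of shallow ReLU networks, and $\mathsf{P^{NP}/poly}$, respectively (Theorem 6). In the last case, attaining any nontrivial loss is NP-hard (Theorem 5).

### 1.1 Notation

Bits are written as $\pm1$. An **architecture** has a set $\mathcal U$ of units, a graph $G$ on $\mathcal U$, and for each unit $u$ a set $I_u\subseteq[H]$ of code coordinates. The units comprise the visible units $[V]$ and any number of hidden ones. A **state** $s=(x,z)\in\{\pm1\}^{\mathcal U}$ has visible part $x$ and hidden part $z$.

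For a code $e\in\mathbb R^H$, the vector $\phi(e,s)\in\mathbb R^m$ lists the products

$$s_u\ \ (u\in\mathcal U),\qquad s_ue_h\ \ (h\in I_u),\qquad s_us_{u'}\ \ (uu'\text{ an edge of }G).$$

A weight vector $w\in\mathbb R^m$ thus specifies affine functions $c_u$ and edge weights $J_{uu'}$, through the **score**

$$w^\top\phi(e,s)=\sum_u c_u(e)\,s_u+\sum_{uu'}J_{uu'}\,s_us_{u'}.$$

In a **tree architecture**, every component of $G$ is a tree with exactly one visible unit, its root. In a **layered architecture of depth $L$**, the code, $L$ hidden layers and the visible layer come in that order, with all connections between consecutive layers and no others.

For $x,y\in[-1,1]^V$, the cross-entropy and the bitwise entropy are

$$\ell(x,y):=\sum_{v=1}^V\left[\frac{1+x_v}2\ln\frac2{1+y_v}+\frac{1-x_v}2\ln\frac2{1-y_v}\right],\qquad S(x):=\ell(x,x),$$

with $0\cdot\infty=0$. For a distribution $p$ on states, $x(p)$ is its visible mean. Finally, $\operatorname{htanh}(t):=\max(-1,\min(t,1))$.

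### 1.2 Problem Setup

The game has three moves, and a tolerance parameter $\epsilon\ge0$.

- Given data $X=(x^{(i)})_{i\in[n]}$, the encoder chooses codes $E=(e^{(i)})$ and hidden bits $Z=(z^{(i)})$. It stores the correlations $b=\frac1n\sum_i\phi(e^{(i)},s^{(i)})$ and discards $Z$.
- Given $E$ and $b$, the decoder chooses reconstructions $\tilde x^{(i)}\in[-1,1]^V$.
- The adversary chooses a distribution $\pi^{(i)}$ on states for each example. Its correlations $b(\pi):=\frac1n\sum_i\mathbb E_{\pi^{(i)}}\phi(e^{(i)},s)$ must satisfy $\|b(\pi)-b\|_\infty\le\epsilon$.

The value of the decoding game is

$$\mathcal L^*_\epsilon(E,b):=\inf_{\tilde X}\ \sup_{\pi:\ \|b(\pi)-b\|_\infty\le\epsilon}\ \frac1n\sum_{i=1}^n\ell\big(x(\pi^{(i)}),\tilde x^{(i)}\big),\tag{1}$$

and $\mathcal L^*:=\mathcal L^*_0$. We allow any **feasible** $b$, meaning one of the form $b(\pi)$. At depth zero this is Balsubramani's game, with biases. As in that game the adversary may randomize, which Appendix A shows is worth at most $2m/n$ in tolerance for bounded codes.

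Section 2 solves the decoding game, Section 3 turns to the encoder, and Section 4 treats layered architectures. Related work is in Section 5 and extensions are in Section 6. Proofs are in Appendix B.

## 2 Optimally Decoding Through Hidden Units

Define the potential

$$\Phi(w,e):=\max_p\ \big[S(x(p))+\mathbb E_p\,w^\top\phi(e,s)\big].\tag{2}$$

Since $S$ is strictly concave, all maximizers have the same visible mean. We call it $\operatorname{Dec}(e;w)$. The **slack function**

$$\gamma_\epsilon(w):=-b^\top w+\frac1n\sum_{i=1}^n\Phi(w,e^{(i)})+\epsilon\|w\|_1$$

is convex in $w$, because $\Phi$ is a maximum of affine functions.

**Theorem 1.** *Fix an architecture, codes $E$, a feasible $b$ and $\epsilon\ge0$.*

1. *For every $w$, the decoder $\operatorname{Dec}(\cdot\,;w)$ has worst-case loss at most $\gamma_\epsilon(w)$. Moreover $\mathcal L^*_\epsilon=\inf_w\gamma_\epsilon(w)$.*
2. *There is a unique minimax reconstruction $\tilde X^*$, and for every $w$,*
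$$\frac1{2n}\sum_i\big\|\tilde x^{(i)*}-\operatorname{Dec}(e^{(i)};w)\big\|_2^2\le\gamma_\epsilon(w)-\mathcal L^*_\epsilon .$$
3. *The infimum over $w$ is attained if $\epsilon>0$, or if $b$ is in the relative interior of the feasible set. Conversely, every $w$ minimizes $\gamma_0$ for some feasible $b$.*

The optimal decoders are therefore the maps $\operatorname{Dec}(\cdot\,;w)$, along with limits of them for boundary values of $b$. Such limits are already needed at depth zero, for linearly separable data. It remains to find out what these maps are.

### 2.1 Trees Give Hard-Tanh Networks

In a tree architecture, let $J_u$ be the weight joining a hidden unit $u$ to its parent. Working from the leaves to the roots, define

$$a_u:=c_u(e)+\sum_{u'\text{ child of }u}J_{u'}\operatorname{htanh}\!\big(a_{u'}/|J_{u'}|\big),\tag{3}$$

where a term with $J_{u'}=0$ is zero.

**Theorem 2.** *In a tree architecture, $\operatorname{Dec}(e;w)_v=\tanh a_v$ for each $v\in[V]$, and*

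$$\Phi(w,e)=\sum_{v\in[V]}\ln(2\cosh a_v)+\sum_{u\text{ hidden}}\max(|a_u|,|J_u|).\tag{4}$$

*As $w$ varies, these decoders range over all networks wired from the leaves to the roots of the architecture, with hard-tanh hidden neurons and tanh outputs.*

In the $\pm1$ convention, $\tanh a_v$ is a logistic neuron with logit $2a_v$. A layered architecture with one hidden layer and one output is a star, so the theorem covers the ordinary one-hidden-layer network of any width.

The activations $a_u$ are nested nonconvex functions of the weights. Nevertheless the combination (4) is jointly convex in the weights of all layers. Once the correlations are known, a network of any depth is fitted by a single convex minimization.

### 2.2 No Other Graph Is Feedforward

To make the converse strong, we use a generous notion of network. A **feedforward network on the architecture** has one neuron per unit, evaluated in some order $\prec$:

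$$y_u=\sigma_u\Big(\sum_{h\in I_u}\beta_{uh}e_h+\sum_{u'\prec u}\alpha_{uu'}y_{u'}\Big).$$

The second sum may use all earlier units in the component of $u$, adjacent or not. Each $\sigma_u:\mathbb R\to\mathbb R$ is arbitrary, and need not be monotone or continuous. The output is $(y_v)_{v\in[V]}$.

**Theorem 3.** *Let every component of $G$ contain a visible unit. The following are equivalent.*

1. *Every component of $G$ is a tree with exactly one visible unit.*
2. *For all $H$, all sets $I_u$ and all $w$, the map $\operatorname{Dec}(\cdot\,;w)$ on $\mathbb R^H$ is computed by a feedforward network on the architecture.*

The order, weights and activations in (2) may all depend on $w$. The obstruction is feedback. In any other graph, whichever order is chosen, some unit's effect on the output depends on evidence that reaches it from a later unit.

## 3 Learning a Deep Autoencoder

### 3.1 Finding the Hidden Representation

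The encoder chooses $Z$ only in order to produce informative correlations. On trees, we can say exactly how well it can do.

**Proposition 4.** *Fix a tree architecture, binary data $X$ and codes $E$. Let $b(Z)$ be the correlations produced by hidden bits $Z$. Then*

$$\min_Z\ \mathcal L^*(E,b(Z))=\inf_w\ \frac1n\sum_{i=1}^n\ell\big(x^{(i)},\operatorname{Dec}(e^{(i)};w)\big).$$

*For fixed $w$, the slack function is minimized over $Z$ by a backward pass on each example. It starts from $s_v=x_v$ at the roots and sets*

$$s_u=\operatorname{sgn}\big(a_u+J_u\,s_{\mathrm{parent}(u)}\big),\tag{5}$$

*with ties broken arbitrarily.*

Training a hard-tanh tree network is thus the same problem as choosing the hidden bits whose correlations best constrain the adversary.

### 3.2 An Algorithm and Its Implementation

Since $\phi$ is affine in $e$, the function $\Phi(w,e)-w^\top\phi(e,s)$ is also convex in $e$. Balsubramani's alternating scheme therefore extends by one step.

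> **Algorithm 1.** Input: binary data $X$, a tree architecture, $\epsilon\in(0,1]$, and initial $w$ and $E$. Repeat:
>
> 1. Set each $z^{(i)}$ by the forward pass (3) and the backward pass (5).
> 2. Set each $e^{(i)}$ to a minimizer of $\Phi(w,e)-w^\top\phi(e,s^{(i)})$ over $[-1,1]^H$.
> 3. Recompute $b$, and set $w$ to a minimizer of $\gamma_\epsilon$.

Each step minimizes the slack function over one block of variables, so the certified worst-case loss never increases. We do not claim convergence to a global optimum over all three blocks.

Step 3 is efficient. A maximizer $p$ of (2) draws each $x_v$ with mean $\tanh a_v$ and then applies (5). The subgradient $\mathbb E_p\phi$ of $\Phi$ is found with two backward passes per tree, in time $O(m)$. Since $\gamma_0\ge0$ and $\gamma_\epsilon(0)=V\ln2$, minimizers satisfy $\|w\|_1\le V\ln2/\epsilon$. Stochastic subgradients of $\gamma_\epsilon$ have entries of size at most $3$. Projected stochastic subgradient descent therefore reaches expected excess slack $\delta$ in $O(mV^2/(\epsilon\delta)^2)$ steps, independently of $n$.

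## 4 Fully Connected Layers

### 4.1 Any Nontrivial Decoding Is Hard

The reconstruction $\tilde X=0$ ignores its input and has loss $V\ln2$. For layered architectures, efficient decoders can guarantee essentially nothing better.

**Theorem 5.** *Consider algorithms that receive a layered architecture with $H=2$, together with $E$ and $b$ arising from binary $X,Z,E$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm does either of the following.*

1. *At depth $2$ with $V=1$: whenever $\mathcal L^*=0$, output a reconstruction whose loss on $X$ is below $\ln2$.*
2. *At depth $1$, for a fixed $\delta\in(0,1)$: whenever $\mathcal L^*\le V^\delta\ln2$, output a reconstruction whose loss on $X$ is below $(V-V^\delta)\ln2$.*

Part 2 concerns the usual decoder architecture, in which all outputs share one hidden layer. In both parts the inputs come from an honest encoder, and the slack function is convex.

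### 4.2 What Depth Can Determine

Let $V=1$, let $E$ list all $2^H$ binary codes, and let the data be $x=f(e)$ for a Boolean function $f$. We say an architecture **decodes** $f$ if $\mathcal L^*=0$ for some choice of hidden bits. It decodes $f$ with **sensitivity** $\kappa$ if, for some choice of hidden bits, every strategy $\pi$ satisfies

$$\operatorname{err}(\pi):=\Pr_{e,\pi}[x\ne f(e)]\le\kappa\,\|b(\pi)-b\|_\infty .$$

So $\log_2\kappa$ measures how many bits of precision the correlations need for a fixed error rate.

Write $\mathsf{P}^{\mathsf{NP}[k]}\mathsf{/poly}$ for the function families computable in polynomial time with polynomial advice and $k$ adaptive queries to an $\mathsf{NP}$ oracle. With no limit on queries, the class is $\mathsf{P^{NP}/poly}$.

**Theorem 6.** *Let $f=(f_H)$ be a family of Boolean functions, and consider layered architectures of polynomial width.*

1. *Depth $0$ decodes $f$ iff each $f_H$ is a linear threshold function. Depth $1$ decodes $f$ iff each $f_H$ is the sign of a ReLU network with one hidden layer of polynomial width.*
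2. *For each fixed $L\ge2$, depth $L$ decodes $f$ iff $f\in\mathsf{P^{NP}/poly}$. No architecture of polynomial size, layered or not, decodes anything more.*
3. *For fixed $L\ge2$ and $\log H\le k(H)\le\operatorname{poly}(H)$, depth $L$ decodes $f$ with sensitivity $2^{O(k)}$ iff $f\in\mathsf P^{\mathsf{NP}[O(k)]}\mathsf{/poly}$.*

Up to constant factors, a bit of precision in the correlations is worth one oracle query. Inverse-polynomial precision already suffices to decode satisfiability with small error. In particular, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the depth-2 minimax decoder has no polynomial-size circuits of any depth.

## 5 Discussion and Related Work

The closest earlier work is Balsubramani (2016), which supplies the game, the slack function and the depth-zero case of Theorem 2. Theorem 1 applies the duality between robust log-loss prediction and maximum entropy (Grünwald & Dawid, 2004; Farnia & Tse, 2016). Eban et al. (2014) study worst-case classification given pairwise marginals of features and labels. Wald & Globerson (2017) bound conditional probabilities from such marginals, and also find trees tractable. Our constraints additionally involve variables that are neither observed nor predicted, and these are what produce hidden neurons.

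The latent maximum entropy principle (Wang et al., 2012) maximizes the joint entropy of hidden and visible variables. In (2) only the visible entropy appears, because only visible bits incur loss. Hidden units are therefore maximized out rather than summed out. This is why hard tanh replaces the softplus differences of discriminative Boltzmann machines (Larochelle & Bengio, 2008). The recursion (3) itself is the known zero-temperature cavity recursion (Mézard & Parisi, 2003). Steps 1 and 3 of Algorithm 1 parallel the training of latent structural SVMs (Yu & Joachims, 2009).

Other derivations of multilayer networks proceed by recursive relaxation of a maximum entropy problem (Zheng et al., 2017), or identify the forward pass with inference in a specially built graphical model (Patel et al., 2016; Li et al., 2024). Theorem 2 gives exact optimality among all decoders that use the stored correlations, with no distributional assumption. We know of no earlier counterpart to its converse, Theorem 3.

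It is known to be hard to test whether pairwise correlations are feasible (Pitowsky, 1991), and to recover a graphical model's parameters from its moments (Bresler et al., 2014; Montanari, 2015). Theorem 5 gives the largest possible gap, $0$ against $\ln2$, on feasible correlations that determine the data, and for decoders of any form. Its proof borrows the splitting of a colouring into two shares from two-prover zero knowledge (Ben-Or et al., 1988; Crépeau et al., 2020). Broadbent & Grilo (2020) similarly used locally simulatable proofs to show hardness of a quantum marginal problem.

The depth-zero case of Theorem 6 is essentially the theorem of Chow (1961). The higher cases combine a duality argument with the lexicographic encoding of oracle answers due to Krentel (1988). For Boltzmann machines as representations, the reduction to two hidden layers and conditional separations between shallow and deep models are known (Gao & Duan, 2017; Reinhart & De les Coves, 2026). Theorem 6 concerns what correlations alone determine, and identifies the class exactly.

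Our results are theoretical. We have not tested whether Algorithm 1 competes with backpropagation, so the empirical side of Balsubramani's problem remains open.

## 6 Extensions

### 6.1 Other Reconstruction Losses

Let the loss of predicting $y$ for a true bit $\pm1$ be $\ell_\pm(y)$, summed over the visible bits, where $\ell_\pm:[-1,1]\to\mathbb R$ are continuous. Put

$$\psi(a):=\min_{y\in[-1,1]}\max\big(\ell_+(y)+a,\ \ell_-(y)-a\big),$$

and let $\sigma(a)$ be a minimizing $y$.

**Proposition 7.** *In a tree architecture, form $\gamma_\epsilon$ from (4) with $\psi(a_v)$ in place of $\ln(2\cosh a_v)$. The decoder $\tilde x_v=\sigma(a_v)$ has worst-case loss at most $\gamma_\epsilon(w)$, and the value of the game is $\inf_w\gamma_\epsilon(w)$.*

Changing the loss changes only the output activation. The hidden activation is always hard tanh, which is also the output activation Balsubramani obtains for Hamming loss. The reason is that a correlation between two bits records their expected Hamming distance.

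### 6.2 Feedforward Guarantees for Layered Architectures

A layered architecture can be unrolled into a tree architecture. Make one copy of a hidden unit for each path that reaches it, layer by layer, from a visible unit. Give each copied connection and each copied mean its original value.

Any adversary for the original game becomes an adversary for the unrolled game by giving all copies of a unit the same value. The network of Theorem 2 therefore keeps its guarantee in the original game. At fixed depth it has polynomial size and is fitted by convex optimization, but it need not be optimal there.

## References

A. Balsubramani. Optimal binary autoencoding with pairwise correlations. arXiv:1611.02268, 2016.

M. Ben-Or, S. Goldwasser, J. Kilian, and A. Wigderson. Multi-prover interactive proofs: How to remove intractability assumptions. *STOC*, 1988.

G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. *NIPS*, 2014.

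A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS*, 2020.

C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

C. Crépeau, A. Massenet, L. Salvail, L. Stinchcombe, and N. Yang. Practical relativistic zero-knowledge for NP. *Information-Theoretic Cryptography*, 2020.

E. Eban, E. Mezuman, and A. Globerson. Discrete Chebyshev classifiers. *ICML*, 2014.

F. Farnia and D. Tse. A minimax approach to supervised learning. arXiv:1606.02206, 2016.

X. Gao and L.-M. Duan. Efficient representation of quantum many-body states with deep neural networks. arXiv:1701.05039, 2017.

P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32, 2004.

M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36, 1988.

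H. Larochelle and Y. Bengio. Classification using discriminative restricted Boltzmann machines. *ICML*, 2008.

B. Li, A. J. Thomson, H. Nassif, M. M. Engelhard, and D. Page. On neural networks as infinite tree-structured probabilistic graphical models. *NeurIPS*, 2024. arXiv:2305.17583.

M. Mézard and G. Parisi. The cavity method at zero temperature. *Journal of Statistical Physics*, 111, 2003.

A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9, 2015.

A. Patel, T. Nguyen, and R. Baraniuk. A probabilistic framework for deep learning. *NIPS*, 2016.

I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50, 1991.

T. Reinhart and G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.

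M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

Y. Wald and A. Globerson. Robust conditional probabilities. arXiv:1708.02406, 2017.

S. Wang, D. Schuurmans, and Y. Zhao. The latent maximum entropy principle. *ACM Transactions on Knowledge Discovery from Data*, 6, 2012.

C.-N. Yu and T. Joachims. Learning structural SVMs with latent variables. *ICML*, 2009.

G. Zheng, J. Sang, and C. Xu. Understanding deep learning generalization by maximum entropy. arXiv:1711.07758, 2017.

## A Allowing a Randomized Adversary

Let $\mathcal L^{\rm bin}_\epsilon$ be the value of (1) when every $\pi^{(i)}$ must be a point mass.

**Proposition 8.** *For codes in $[-1,1]^H$ and $b$ produced by binary $X$ and $Z$,*
$$\mathcal L^{\rm bin}_\epsilon\le\mathcal L^*_\epsilon\le\mathcal L^{\rm bin}_{\epsilon+2m/n}.$$

*Proof.* The first inequality is immediate. For the second, fix a reconstruction and an allowed strategy $\pi$. The strategies $\pi'$ with $b(\pi')=b(\pi)$ form a polytope, defined by nonnegativity and $n+m$ equations. The loss is linear in the strategy, so some vertex has loss at least that of $\pi$.

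A vertex has at most $n+m$ nonzero entries, so it randomizes on at most $m$ examples. On each of these, choose the state of largest loss in its support. The loss does not decrease, and each correlation moves by at most $2m/n$. ∎

An adversary who randomizes each bit independently lies between these two, so the same bounds apply to it.

## B Proofs

We use the minimax theorem in the following form (Sion, 1958). For a continuous concave-convex function on a product of two convex sets, one of which is compact, the supremum and infimum may be exchanged.

### B.1 The Decoding Game

**Lemma 9.** *We have $y=\operatorname{Dec}(e;w)$ iff $y\in(-1,1)^V$ and $y$ is the visible mean of a distribution supported on maximizers of $s\mapsto\ell(x,y)+w^\top\phi(e,s)$. In that case the maximum value is $\Phi(w,e)$.*

*Proof.* Suppose $p$ has $|x(p)_v|=1$. Mix it with the uniform distribution, with weight $t$. No coordinate's entropy decreases, coordinate $v$ gains $\Omega(t\ln\frac1t)$, and the expected score changes by $O(t)$. So $p$ does not maximize (2).

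Now suppose $y=x(p)\in(-1,1)^V$. The affine function $\ell(\cdot,y)$ is the tangent to $S$ at $y$. The first-order condition for the concave problem (2), which is necessary and sufficient, therefore says that $p$ maximizes $p'\mapsto\mathbb E_{p'}[\ell(x,y)+w^\top\phi(e,s)]$. At $p'=p$ this expression equals the objective in (2). ∎

*Proof of Theorem 1.* Let $y^{(i)}=\operatorname{Dec}(e^{(i)};w)$. By Lemma 9, every state satisfies
$$\ell(x,y^{(i)})\le\Phi(w,e^{(i)})-w^\top\phi(e^{(i)},s).$$
Averaging over $i$ and over an allowed strategy $\pi$ bounds the loss by $\gamma_\epsilon(w)$.

Put $\bar S(\pi):=\frac1n\sum_iS(x(\pi^{(i)}))$. By the minimax theorem,

$$\inf_w\gamma_\epsilon(w)=\inf_w\max_\pi\big[\bar S(\pi)+w^\top(b(\pi)-b)+\epsilon\|w\|_1\big]=\max_{\|b(\pi)-b\|_\infty\le\epsilon}\bar S(\pi).\tag{6}$$

Let $\pi^*$ attain the last maximum, and let $\tilde x^{(i)*}$ be its visible means. By Pinsker's inequality, any reconstruction $\tilde X$ suffers, against $\pi^*$, a loss of at least

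$$\bar S(\pi^*)+\frac1{2n}\sum_i\|\tilde x^{(i)*}-\tilde x^{(i)}\|_2^2.$$

This proves part 1 and the inequality in part 2, and shows that only $\tilde X^*$ can be optimal. Along a minimizing sequence of weights, the reconstructions converge to $\tilde X^*$. The worst-case loss is a supremum of lower semicontinuous functions, hence lower semicontinuous. So $\tilde X^*$ is optimal.

For part 3, if $\epsilon>0$ then $\gamma_\epsilon(w)\ge\epsilon\|w\|_1$, so a minimizer exists. Next let $\epsilon=0$ and let $b$ be in the relative interior. The concave function $\Lambda(b'):=\max\{\bar S(\pi):b(\pi)=b'\}$ has a supergradient $-w$ at $b$, and then $\gamma_0(w)=\Lambda(b)=\mathcal L^*$.

Conversely, given $w$, let each $\pi^{(i)}$ maximize (2) at $e^{(i)}$, and set $b=b(\pi)$. Then $\gamma_0(w)=\bar S(\pi)\le\mathcal L^*$. ∎

### B.2 Tree Architectures

Recall that $\max_y[S(y)+a^\top y]=\sum_v\ln(2\cosh a_v)$, attained at $y=\tanh a$. Given its visible marginal, the best $p$ in (2) maximizes the score over $z$. Hence, in any architecture, if $\max_z w^\top\phi(e,(x,z))=R+a^\top x$ for all $x\in\{\pm1\}^V$, then

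$$\operatorname{Dec}(e;w)=\tanh a,\qquad\Phi(w,e)=R+\sum_v\ln(2\cosh a_v).\tag{7}$$

*Proof of Theorem 2.* For $t\in\{\pm1\}$,

$$\max_{z=\pm1}(az+Jzt)=|a+Jt|=\max(|a|,|J|)+t\,J\operatorname{htanh}(a/|J|).$$

Eliminate the hidden units from the leaves upward. When $u$ is reached, the terms containing $s_u$ are $a_us_u+J_us_us_{\mathrm{parent}(u)}$. Maximizing over $s_u$ produces the constant $\max(|a_u|,|J_u|)$ and adds the term in (3) to the parent's coefficient. Therefore

$$\max_zw^\top\phi(e,(x,z))=\sum_va_vx_v+\sum_{u\text{ hidden}}\max(|a_u|,|J_u|),\tag{8}$$

and (5) gives a maximizer. Now apply (7).

Equation (3) describes a hard-tanh network. Conversely, take such a network, with preactivations
$$\hat a_u=\hat c_u(e)+\sum_{u'\text{ child of }u}\alpha_{u'}\operatorname{htanh}(\hat a_{u'}).$$
Set $\lambda_v=1$ at the roots. Going down, set $J_u=\lambda_{\mathrm{parent}(u)}\alpha_u$ and $\lambda_u=|J_u|$. With $c_u=\lambda_u\hat c_u$, induction from the leaves gives $a_u=\lambda_u\hat a_u$. In particular $a_v=\hat a_v$. ∎

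*Proof of Proposition 4.* With $b=b(Z)$, the slack function is
$$\gamma_0(w)=\frac1n\sum_i\big[\Phi(w,e^{(i)})-w^\top\phi(e^{(i)},s^{(i)})\big].$$
By (4) and (8), the minimum of a summand over its hidden bits is attained by (5) and equals
$$\sum_v\big[\ln(2\cosh a_v)-a_vx_v\big]=\ell(x,\tanh a).$$
Apply Theorem 1 and exchange the minimizations over $Z$ and $w$. ∎

*Proof of Proposition 7.* For fixed $\tilde X$, linear programming duality shows that the worst-case loss is

$$\inf_w\Big[-b^\top w+\epsilon\|w\|_1+\frac1n\sum_i\max_s\big(\ell(x,\tilde x^{(i)})+w^\top\phi(e^{(i)},s)\big)\Big].$$

By (8), the inner maximum equals
$$\sum_{u\text{ hidden}}\max(|a_u|,|J_u|)+\sum_v\max\big(\ell_+(\tilde x_v)+a_v,\ \ell_-(\tilde x_v)-a_v\big).$$
For fixed $w$ this is minimized by $\tilde x_v=\sigma(a_v)$. Both claims follow on exchanging the minimizations over $\tilde X$ and $w$. ∎

### B.3 Proof of Theorem 3

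Theorem 2 shows that statement 1 implies statement 2. Suppose statement 1 fails. Both the maximization defining $\operatorname{Dec}$ and the network split over components, so we may assume $G$ is connected.

Give each unit $u$ its own code coordinate $e_u$. Take $c_u(e)=e_u$, and let all edge weights be $1$. Suppose a feedforward network with order $\prec$ computes $\operatorname{Dec}$.

**Case 1: there are two visible units $v\prec v'$.** Then $y_v$ does not depend on $e_{v'}$. Let $e_{v'}=t\in[0,1]$, and set all other coordinates to zero. We claim that every coordinate of $\operatorname{Dec}(e;w)$ is $\tanh(t/V)$.

For this candidate, the function in Lemma 9 is, up to a constant,

$$t\,x_{v'}-\frac tV\sum_{v''}x_{v''}+\sum_{uu'}(s_us_{u'}-1).$$

It vanishes at the two constant states. At any other state it is at most $2t-2\le0$, since $G$ is connected. A mixture of the constant states has the required mean, which proves the claim. So $\operatorname{Dec}_v$ depends on $e_{v'}$, a contradiction.

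**Case 2: there is one visible unit $o$, and $G$ has a cycle.** Define

$$F_\pm(e):=\max_zw^\top\phi(e,(\pm1,z)).\tag{9}$$

By (7), $\operatorname{Dec}=\tanh D$, where $D=\frac12(F_+-F_-)$.

*Step 1: restriction to a path.* Let $M=|\mathcal U|$. If $u$ is hidden and $|e_u|\ge M$, then $s_u=\operatorname{sgn}e_u$ in both maxima (9). Call such a unit frozen.

Take an induced path $u_0,\dots,u_k=o$, and freeze all units off it. Let $d_j$ be the sum of the frozen neighbours of $u_j$. By (8),

$$D(e)=g_k(e_{u_0}+d_0,\dots,e_{u_k}+d_k),\tag{10}$$

where $g_0(t_0)=t_0$ and $g_k(t_0,\dots,t_k)=g_{k-1}(t_1+\operatorname{htanh}t_0,\,t_2,\dots,t_k)$. Note that $g_k(t,0,\dots,0)=t$ for $|t|\le1$.

Every unit starts an induced path to $o$, so $D$ depends on every coordinate. It follows that $o$ is last in $\prec$, and that each neuron $u$ has a nonzero weight $\beta_u$ on $e_u$.

*Step 2: choosing the path.* We claim there are a unit $u$, a neighbour $u'\succ u$, and a $\prec$-increasing path from $u$ to $o$ that avoids $u'$. Let $\mathcal R$ be the set of units with an increasing path to $o$.

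If $\mathcal R\ne\mathcal U$, some edge joins $u\in\mathcal R$ to $u'\notin\mathcal R$. Then $u'\succ u$, since otherwise $u'$ would lie in $\mathcal R$. An increasing path from $u$ to $o$ stays inside $\mathcal R$, so it avoids $u'$.

If $\mathcal R=\mathcal U$, assign each edge to its earlier endpoint. There are at least $|\mathcal U|$ edges and $o$ receives none, so some $u$ has two later neighbours $u'\prec u''$. Go from $u$ to $u''$ and continue along an increasing path. This proves the claim.

Take a shortest such path $u=u_0,\dots,u_k=o$. A chord would shorten it, so it is induced. Also $k\ge1$, because $u$ has a later neighbour.

*Step 3: a translation identity.* Fix the coordinates of all units before $u$ at $M$. Write $D(t,\xi)$ for the value of $D$ when $e_u=t$ and the later coordinates form the vector $\xi$. Let $d$ be the number of neighbours of $u$ that are off the path and different from $u'$.

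Changing $e_u$ from $-d$ to $1-d$ changes $y_u$ by some $\Delta$ that does not depend on $\xi$. Adding $\tau_j:=\alpha_{ju}\Delta/\beta_j$ to each later coordinate $e_j$ has the same effect on every later preactivation, by induction along $\prec$. Hence

$$D(1-d,\xi)=D(-d,\xi+\tau)\qquad\text{for all }\xi.\tag{11}$$

*Step 4: the contradiction.* Let $M'=M+\|\tau\|_\infty$. Set $e_{u'}=\pm M'$, and set every other later coordinate off the path to $M'$. These units are frozen, with the same signs, on both sides of (11). The coordinates of $u_1,\dots,u_k$ remain free. Let $\bar\tau$ be the restriction of $\tau$ to these $k$ units.

If $e_{u'}=+M'$, then $d_0=d+1$, and $\operatorname{htanh}(e_u+d_0)=1$ on both sides of (11). By (10), $g_{k-1}$ is invariant under translation by $\bar\tau$.

If $e_{u'}=-M'$, then $d_0=d-1$, and $\operatorname{htanh}(e_u+d_0)$ is $0$ on the left and $-1$ on the right. So $g_{k-1}$ is also invariant under translation by $\bar\tau-(1,0,\dots,0)$.

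It is therefore invariant under translation by $(1,0,\dots,0)$. But $g_{k-1}(0,\dots,0)=0$ and $g_{k-1}(1,0,\dots,0)=1$. ∎

### B.4 Proof of Theorem 5

We reduce from 3-colourability. The difficulty is that the reduction must write down all correlations between consecutive layers without knowing a colouring.

Fix a graph $\Gamma$ and two nonadjacent vertices $j_1,j_2$. For a colouring $\chi$, let $\theta(\chi)=1$ if $\chi_{j_1}=\chi_{j_2}$, and $\theta(\chi)=-1$ otherwise.

**Step 1: a constraint system.** The variables are colours $\chi_j\in\{1,2,3\}$, two tables $T,T'\in\{\pm1\}^3$, a bit $\rho$, and three bits $e_1,e_2,x$ called *terminals*. There is a constraint $\chi_j\ne\chi_{j'}$ for each edge, and there are three more:

- $C_1$, on $(\chi_{j_1},T,T',e_1)$: $T_cT'_c=e_1$ for $c=\chi_{j_1}$, and $T_cT'_c=-e_1$ for the other two colours $c$.
- $C_2$, on $(\chi_{j_2},T,\rho,e_2)$: $\rho=e_2\,T_{\chi_{j_2}}$.
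- $C_3$, on $(\chi_{j_2},T',\rho,x)$: $x=\rho\,T'_{\chi_{j_2}}$.

Each constraint has at most four variables and at most one terminal. In every solution, $\chi$ is a proper colouring and

$$x=\theta(\chi)\,e_1e_2.\tag{12}$$

Given a proper colouring $\chi^0$, draw a random solution as follows. Permute the three colours uniformly, choose $e_1,e_2,T$ uniformly and independently, and solve for $T',\rho,x$.

The restriction of this solution to any one constraint is uniform over that constraint's satisfying assignments. This is immediate for edges and for $C_1$ and $C_2$. For $C_3$ it holds because, given $\chi$ and $e_1$, the map $(T,e_2)\mapsto(T',\rho)$ is a bijection. Also, by (12), any two distinct terminals are independent uniform bits.

**Step 2: masking.** Identify each variable's domain with a subset of $\mathbb F_2^3$. Give each nonterminal variable $y$ a mask $r_y\in\mathbb F_2^3$, and give the terminals the mask $0$. The nonterminal masks are uniform, 8-wise independent, and independent of the solution.

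A sample space of polynomial size suffices. Evaluate a random polynomial of degree at most $7$ at distinct points of a large enough field of characteristic $2$, and keep three bits of each value.

Each constraint $C$ has two *shares*,
$$P_C=(r_y)_{y\in C},\qquad Q_C=(y+r_y)_{y\in C}.$$
Call the shares and the terminals *items*.

*Claim: the joint law of any two items does not depend on $\chi^0$, and can be computed from $\Gamma,j_1,j_2$ in polynomial time.*

Two items involve at most eight masks, which are independent. Call a variable *exposed* if it is a terminal whose value appears in the pair, or a nonterminal for which both $r_y$ and $y+r_y$ appear. Any other nonterminal that appears contributes one independent uniform element of $\mathbb F_2^3$. So the law of the pair is determined by the law of the exposed variables.

For a pair $(P_C,Q_{C'})$, all exposed variables lie in $C'$. Any other pair exposes at most two terminals and nothing else. In both cases Step 1 gives their law explicitly, which proves the claim.

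**Step 3: the data set.** Make one example for each outcome of the randomness in Steps 1 and 2, so that $n$ is polynomial. Its code is $(e_1,e_2)$ and its visible bit is $x$.

The two hidden layers are identical. Each has one unit for every share and every possible value of that share. The unit is $+1$ exactly when the share takes that value. A share has at most $8^4$ values, so the width $K$ is polynomial.

The codes do not depend on $\chi^0$. By the claim neither does $b$, and both are computable in polynomial time. The same formulas can be evaluated even if $\Gamma$ is not 3-colourable.

**Step 4: the adversary must play solutions.** Suppose $\Gamma$ is 3-colourable and $b(\pi)=b$. Draw a uniform example and a state from $\pi$.

The joint law of two bits is determined by their means and their correlation. So any two connected bits, code bits included, have the same joint law under $\pi$ as in the data. In particular, a pattern on a connected pair that never occurs in the data has probability zero.

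Almost surely, then, the two hidden layers are equal, and at most one unit of each share is on. The probabilities that a share's units are on sum to one, so exactly one is on. Every share thus has a value. Any two shares, or a share and a terminal, take a pair of values that occurs in the data.

Consequently the $P_C$ agree on common variables, and so do the $Q_C$. Each $P_C+Q_C$ satisfies $C$, and its terminal, if any, equals the actual code bit or visible bit. These assignments glue to a solution. So (12) holds almost surely, for some proper colouring $\chi$.

Call $(\Gamma,j_1,j_2)$ *forced* if $\Gamma$ is 3-colourable and all its proper colourings give the same $\theta$. In that case $X$ is determined, and $\mathcal L^*=0$.

**Step 5: using the algorithm.** For a bit $x$ we have $\ell(x,\tilde x)=\ln\frac2{1+x\tilde x}$. By Jensen's inequality, an average loss below $\ln2$ implies $\sum_ix^{(i)}\tilde x^{(i)}>0$. On a forced instance, an algorithm as in part 1 therefore reveals

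$$\theta=\operatorname{sgn}\sum_ie_1^{(i)}e_2^{(i)}\tilde x^{(i)}.$$

Now take any graph. While it has a nonadjacent pair $j_1,j_2$, run the algorithm on the instance above, stopping it at its time bound. If it returns a reconstruction for which the last sum is positive, merge $j_1$ and $j_2$. Otherwise join them by an edge.

A 3-colouring of the new graph gives one of the old graph. Conversely, suppose the old graph is 3-colourable. If the instance is forced, our choice is correct, and if not, both choices are correct. So the new graph is 3-colourable.

Each round reduces the number of nonadjacent pairs. We end with a complete graph, which has at most three vertices iff the original graph was 3-colourable. Hence $\mathsf P=\mathsf{NP}$.

**Part 2.** Keep the first hidden layer. Let the visible layer consist of the former second hidden layer and $V-K$ copies of $x$, where $V$ is polynomial in $K$ and $V^\delta\ge K$. Steps 3 and 4 apply as before, and each copy of $x$ must equal the terminal in $Q_{C_3}$.

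On a forced instance, predicting the copies exactly and $0$ elsewhere shows that $\mathcal L^*\le K\ln2\le V^\delta\ln2$. A total loss below $(V-V^\delta)\ln2$ gives an average loss below $\ln2$ on the copies. Step 5 then applies, with the sum taken over the copies as well. ∎

### B.5 Proof of Theorem 6

Fix an architecture with $V=1$. A choice of hidden bits gives a state $s^e$ for each code $e$, with visible bit $f(e)$. Consider the following linear system in $w$:

$$w^\top\big(\phi(e,s^e)-\phi(e,s)\big)\ge\mathbf 1[x\ne f(e)]\qquad\text{for all }e\text{ and all }s=(x,z).\tag{13}$$

**Lemma 10.** *The architecture decodes $f$ with sensitivity $\kappa$ iff some $w$ with $\|w\|_1\le\kappa$ satisfies*

$$f(e)\,\big(F_+(e)-F_-(e)\big)\ge1\qquad\text{for all }e,\tag{14}$$

*with $F_\pm$ as in (9). It decodes $f$ iff it does so with finite sensitivity, and then sensitivity $m\,2^m m!$ suffices.*

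*Proof.* System (13) implies (14). Conversely, given (14), choose each $s^e$ to maximize the score subject to $x=f(e)$. Then (13) holds.

Now fix the states $s^e$. System (13) is equivalent to

$$\operatorname{err}(\pi)+w^\top(b(\pi)-b)\le0\qquad\text{for all }\pi.\tag{15}$$

One direction follows by averaging. The other follows by taking strategies that differ from the data on a single example.

Sensitivity $\kappa$ means that
$$\max_\pi\min_{\|w\|_1\le\kappa}\big[\operatorname{err}(\pi)+w^\top(b(\pi)-b)\big]\le0.$$
By the minimax theorem, this holds iff (15) holds for some $w$ with $\|w\|_1\le\kappa$. This proves the first statement.

Next, $\mathcal L^*=0$ iff every $\pi$ with $b(\pi)=b$ has $\operatorname{err}(\pi)=0$. Indeed, mixing an erring strategy with the true data gives positive entropy in (6). By linear programming duality, this condition holds iff (15) has a solution.

Finally, (13) has integer entries of size at most $2$. If it is solvable, Cramer's rule gives a solution with $\|w\|_\infty\le2^mm!$. ∎

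**Part 1.** With $V=1$, depths $0$ and $1$ are tree architectures, and $F_+-F_-=2a_v$ by (8). Rescaling $w$ rescales this difference. So by Lemma 10 and Theorem 2, the decodable functions are the strict signs of affine functions and of one-hidden-layer hard-tanh networks, respectively.

A hard tanh is a difference of two ReLUs plus a constant. On a bounded interval, a ReLU is a hard tanh with its input and output transformed affinely. Hence the two kinds of network agree up to a factor of two in width.

**Upper bounds in parts 2 and 3.** Let any architecture decode $f$ with sensitivity $\kappa$, and take $w$ from Lemma 10. Round $2mw$ to the nearest integer vector. Each score moves by at most $m/2$, so $F_+-F_-$ still has the sign of $f$.

Take the architecture and the rounded weights as advice. The values $F_\pm(e)$ are now integers of size at most $2m\kappa+m$, and "is $F_\pm(e)\ge t$?" is an $\mathsf{NP}$ query. Binary search finds both values with $O(\log(m\kappa+m))$ queries.

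For polynomial $m$ and $\kappa=2^{O(k)}$, this is $O(k)$ queries. For any decodable $f$, it is polynomially many by Lemma 10.

**Constructions for parts 2 and 3.** Let $f$ be computed with advice and $k$ oracle queries. Following Krentel (1988), build a polynomial-size NAND circuit whose inputs are $e$ and $k$ candidate witnesses. It simulates the computation, answering query $j$ with a bit $\eta_j\in\{0,1\}$ that equals $1$ iff the $j$th candidate is a valid witness for that query.

For fixed $e$, the lexicographically largest achievable $(\eta_1,\dots,\eta_k)$ is the sequence of correct answers. This follows by induction: after correct earlier answers, $\eta_j=1$ is achievable iff the true answer is yes.

For bits in $\{0,1\}$, the polynomial $t_1t_2-2t(t_1+t_2)+3t$ is zero when $t=t_1t_2$ and at least one otherwise (Rosenberg, 1975). Replacing $t$ by $1-t$ gives such a penalty for a NAND gate. Define a quadratic polynomial in the wires by

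$$q:=\sum_{j=1}^k2^{k-j}\eta_j-2^k\sum_{\text{gates}}\text{penalty}.$$

It is nonnegative on valid computations and at most $-1$ on all other assignments. Let $A\le2^k\operatorname{poly}(H)$ be the sum of the absolute values of its coefficients.

Put a copy of every wire, inputs included, in each of the $L\ge2$ hidden layers. Evaluate $q$ with its linear terms in layer 1, and with each product taken between layers 1 and 2. Subtract $A+1$ for each disagreement of the following kinds:

- between a code bit and its input wire in layer 1;
- between two copies of a wire in consecutive layers;
- between the output wire in layer $L$ and the visible bit.

In $\pm1$ variables, the resulting function is a score $w^\top\phi(e,s)$ of the layered architecture, plus terms depending only on $e$. Those terms cancel in $F_+-F_-$. Also $\|w\|_1\le2^k\operatorname{poly}(H)$.

The function is integer valued, and is at most $-1$ at any state with a disagreement or a violated gate. Its maximizers are therefore valid computations with the correct oracle answers, and all have $x=f(e)$. Every state with $x\ne f(e)$ falls short by at least one, which is (14).

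By Lemma 10, depth $L$ decodes $f$ with sensitivity $2^k\operatorname{poly}(H)$. This proves part 3, and taking $k$ polynomial proves part 2. ∎
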